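# Histograms and Large-Sample Limits of Minimax Priors in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of $\mathcal N_p(\theta,\sigma^2I_p)$, $p\ge3$, is estimated under quadratic loss with $\sigma$ known, and a prior is called minimax if its generalized Bayes estimator is exactly minimax. The paper determines, up to a factor depending only on $p$, which masses a minimax prior can give to the cells of a grid of any mesh $d\ge16\sqrt p\,\sigma$. No symmetry or smoothness is assumed. The necessary and sufficient condition is that the square roots of the masses be comparable to a function which is superharmonic for an explicit random walk.

Dimension three turns out to differ from all higher dimensions. As $\sigma^2=1/n\to0$, the nonzero vague limits of minimax priors for $p=3$ are exactly the squares of positive superharmonic functions, whereas for $p\ge4$ every prior is such a limit. For a probability density on the unit cube, the optimal rate of approximation in a local Lipschitz metric is $(\log n)^{-1/5}$ for $p=4$ and $n^{-(p-4)/(2p+2)}$ for $p\ge5$. Priors with sphericity and the admissibility of the estimators are also treated.

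*Key words and phrases:* Admissibility, generalized Bayes estimator, inverse Laplace transform, minimaxity, Newtonian potential, prior elicitation, random walk, Stein problem, superharmonic function.

## 1 Introduction

Since Stein (1956) and James and Stein (1961), it has been known that a normal mean of dimension $p\ge3$ has many minimax estimators. It is therefore natural to ask how much prior information can be used without losing minimaxity. Strawderman (1971) found proper Bayes minimax estimators for $p\ge5$. Stein (1981) proved minimaxity when the prior, or the square root of the marginal density, is superharmonic. Sufficient conditions for scale mixtures of normals and hierarchical priors were given by Faith (1978), Berger and Robert (1990), Fourdrinier, Strawderman and Wells (1998), Maruyama (1998) and Maruyama and Matsuda (2023).

Kubokawa (2006) took up the problem of characterizing the priors themselves, and derived sufficient conditions on a general spherical density and on its inverse Laplace transform. Fourdrinier, Strawderman and Wells (2025) gave a related construction by integral transforms. Without sphericity, George (1986) used mixtures of superharmonic marginals. Bhagwat, Strawderman and George (2026) recently obtained proper minimax mixtures with finitely many centers, by making the scale of each component at least a fixed multiple of the diameter of the set of centers.

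These results exhibit particular families of minimax priors. They do not say which prior probabilities are compatible with minimaxity and which are not. This is the question addressed here.

Let $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ with $p\ge3$ and $\sigma$ known. The mean of $n$ observations with unit variance corresponds to $\sigma^2=1/n$. The risk of an estimator is $R(\theta,\widehat\theta)=E_\theta\|\widehat\theta-\theta\|^2$. A *prior* is any nonzero Borel measure $\Pi$ whose marginal $m(x)=\int\phi_\sigma(x-\theta)\Pi(\mathrm d\theta)$ is finite for all $x$, where $\phi_\sigma$ is the $\mathcal N_p(0,\sigma^2I_p)$ density. Its generalized Bayes estimator is

$$\widehat\theta^\Pi=X+\sigma^2\nabla\log m(X).\tag{1.1}$$

We denote by $\mathcal M_\sigma$ the class of *minimax priors*, namely those with $R(\theta,\widehat\theta^\Pi)\le p\sigma^2$ for all $\theta$. The *histogram* of $\Pi$ with mesh $d$ is the family of masses $\Pi(Q_k)$, where $Q_k=d(k+[-1/2,1/2)^p)$ for $k\in\mathbb Z^p$.

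After the preparations in Section 2, the histograms of all minimax priors are characterized in Section 3. Put

$$\Lambda(N)=\begin{cases}1,&p=3,\\ (\log N)^{1/2},&p=4,\\ N^{(p-4)/2},&p\ge5.\end{cases}\tag{1.2}$$

Let $Pf(k)$ be the average of $f$ over the $2p$ neighbors of $k$. With $\Lambda=\Lambda(d/\sigma)$, define

$$T=\frac1{1+\Lambda}\sum_{i=0}^\infty\Big(\frac{\Lambda}{1+\Lambda}\Big)^iP^i.\tag{1.3}$$

Thus $T$ runs a simple random walk for a geometric time with mean $\Lambda$. The main theorem states that, for $d\ge16\sqrt p\,\sigma$ and up to a factor depending only on $p$,

> *the histograms of minimax priors are the squares of the positive functions $f$ satisfying $Tf\le f$.*

Hence minimaxity amounts to a mean value inequality at the length $d\sqrt\Lambda$. For $p=3$ this length is the mesh, however large the sample is. For $p\ge4$ it tends to infinity with the sample size.

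In Section 4, priors with sphericity are considered. The characterization then reduces to two monotonicity conditions without derivatives. Every minimax prior with sphericity has, up to a factor depending only on $p$, the same marginal as a minimax prior with a nonnegative inverse Laplace transform. We also show that the arctan prior is not minimax for $p=3$, a case left open by Kubokawa (2006).

Section 5 describes what happens as $n\to\infty$. The first three of the following statements involve no unspecified constants.

(1) For $p=3$, a nonzero locally finite measure is a vague limit of minimax priors if and only if it has a density with a superharmonic square root.

(2) For $p\ge4$, every such measure is a vague limit of minimax priors. For $p\ge5$, any positive probabilities on a finite partition into Borel sets with nonempty interiors are reproduced exactly by a proper minimax prior for all large $n$.

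(3) For every $p\ge3$, a density is a limit of minimax priors in local total variation if and only if its square root is superharmonic.

(4) For a probability density on the unit cube, the distance to the minimax priors, in a local Lipschitz metric, has the exact order $(\log n)^{-1/5}$ for $p=4$ and $n^{-(p-4)/(2p+2)}$ for $p\ge5$.

The threshold $p=4$ lies between the two classical ones, which are $p=3$ for the Stein effect and $p=5$ for proper Bayes minimaxity (Strawderman (1971, 1972)). Superharmonicity of the square root of a prior is familiar from asymptotic risk expansions for a fixed smooth prior; see, for instance, Komaki (2006). Statements (1) to (3) concern exact minimaxity of arbitrary sequences of priors, and show when that condition is a real restriction.

Section 6 shows, by means of the theorem of Brown (1971), that the histogram of a minimax prior also decides admissibility.

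Finally, two limitations should be noted. The characterization describes the class $\mathcal M_\sigma$ up to a constant, which we have not tried to optimize, and it is not a test of whether one given prior is minimax. Also, the approximating priors in (2) and (4) depend on $n$ and have narrow peaks. By (3), they cannot in general be close to the target in total variation.

## 2 Bayes estimators and Newtonian potentials

In this section, we show that minimax priors and squares of smoothed Newtonian potentials agree up to constants. Throughout the paper, $A\lesssim B$ means $A\le CB$ for a constant $C$ depending only on $p$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Cubes are parallel to the axes, $Z\sim\mathcal N_p(0,I_p)$, and $q=p-2$.

The class $\mathcal M_\sigma$ is closed under multiplication by positive constants, and the map $\theta\mapsto t\theta$ carries it onto $\mathcal M_{t\sigma}$. When the first and second derivatives of $\log m$ are bounded, the identity of Stein (1981) gives

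$$R(\theta,\widehat\theta^\Pi)-p\sigma^2=\sigma^4E_\theta\Big[2\frac{\Delta m}{m}(X)-\|\nabla\log m(X)\|^2\Big].\tag{2.1}$$

We begin with necessary conditions. These assume only that the risk is at most $p\sigma^2$; the integrand in (2.1) need not have a sign. Part (i) below is a quantitative form of the relation between bounded risk and bounded shrinkage found by Brown (1971).

**Lemma 2.1** *Let $\Pi\in\mathcal M_\sigma$. Then:*

(i) $\|\nabla\log m\|\le5\sqrt p/(2\sigma)$.

(ii) *For all $x$ and $s>0$, the posterior satisfies $\Pr\{\|\theta-x\|_\infty>(5\sqrt p/2+s)\sigma\mid x\}\le2pe^{-s^2/2}$.*

(iii) *$\Pi(Q)\asymp\int_Qm(x)\mathrm dx$ for every cube $Q$ with side at least $16\sqrt p\,\sigma$.*

**Proof.** Take $\sigma=1$ and write $\delta=\widehat\theta^\Pi$. The Jacobian of $\delta$ is the posterior covariance matrix, so that $(\delta(X)-\delta(x))^t(X-x)\ge0$. Fix $x$, choose a unit vector $e$ with $\delta(x)-x=\|\delta(x)-x\|e$, and let $\theta=x+\sqrt p\,e$. Then

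$$\sqrt p\,(\|\delta(x)-x\|-\sqrt p)=E_\theta[(\delta(x)-\theta)^t(X-x)]\le E_\theta[(\delta(X)-\theta)^t(X-x)]\le\sqrt p\sqrt{2p},$$

by the Schwarz inequality and minimaxity. Since $1+\sqrt2<5/2$, we get (i).

From (i),

$$E[e^{t^t(\theta-x)}\mid x]=e^{\|t\|^2/2}\,m(x+t)/m(x)\le\exp\{\|t\|^2/2+5\sqrt p\,\|t\|/2\}.$$

Chernoff's bound in each coordinate gives (ii).

For (iii), note that $\Pr_\theta(X\in Q)\ge3^{-p}$ for $\theta\in Q$, which gives $\Pi(Q)\le3^p\int_Qm$. Conversely, let $Q'$ be the open concentric cube whose side is shorter by $8\sqrt p$. With $s=3\sqrt p/2$ the bound in (ii) is less than $1/2$. Hence $m(x)\le2\int_Q\phi_1(x-\theta)\Pi(\mathrm d\theta)$ for $x\in Q'$, and $\int_{Q'}m\le2\Pi(Q)$. The dilation from $Q'$ to $Q$ has Jacobian at most $2^p$ and moves points by at most $4p$. By (i), $\int_Qm\lesssim\int_{Q'}m$. ■

The next lemma applies the information inequality to the bias, in the manner of Hodges and Lehmann (1951) and Stein (1956).

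**Lemma 2.2** *Let $\Pi\in\mathcal M_\sigma$ and $u_\Pi(x)=\exp\{\frac12E[\log m(x+\sigma Z)]\}$. Then $u_\Pi$ is smooth and superharmonic, $\|\nabla\log u_\Pi\|\lesssim1/\sigma$, and $m\asymp u_\Pi^2$. If $\sigma\le1$, then for every ball $B$ of radius one,*

$$\int_B\{\log(m/u_\Pi^2)\}^2\mathrm dx\lesssim\sigma^2 .$$

**Proof.** Let $\ell=\log m$, $\bar\ell=2\log u_\Pi$ and $J(\theta)=E\|\nabla\ell(\theta+\sigma Z)\|^2$. Lemma 2.1(i) gives the gradient bound and $|\bar\ell-\ell|\le5p/2$. Since $E[Z^t\nabla\ell(\theta+\sigma Z)]=\sigma\Delta\bar\ell(\theta)$, expanding the loss of (1.1) yields

$$2\Delta\bar\ell(\theta)+J(\theta)=\sigma^{-4}\{R(\theta,\widehat\theta^\Pi)-p\sigma^2\}\le0.\tag{2.2}$$

By Jensen's inequality $\|\nabla\bar\ell\|^2\le J$, so that $4\Delta u_\Pi/u_\Pi=2\Delta\bar\ell+\|\nabla\bar\ell\|^2\le0$.

Let $\eta$ be smooth with compact support. From (2.2) and integration by parts,

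$$\int\eta^2J\le4\int\eta\,\nabla\eta^t\nabla\bar\ell\le4\Big(\int\|\nabla\eta\|^2\Big)^{1/2}\Big(\int\eta^2J\Big)^{1/2}.$$

Take for $\eta$ a translate of a fixed function, equal to one on the ball of radius two concentric with $B$. For $\sigma\le1$ we obtain

$$\Pr(\|Z\|\le1)\int_B\|\nabla\ell\|^2\le\int\eta^2J\lesssim1,$$

uniformly in $B$. The last assertion follows by integrating over $B$ the inequality

$$|\bar\ell(x)-\ell(x)|^2\le\sigma^2E\Big[\|Z\|^2\int_0^1\|\nabla\ell(x+t\sigma Z)\|^2\mathrm dt\Big].\qquad■$$

We now turn to the construction of minimax priors. Define

$$U_b(x)=(b+\|x\|^2)^{-q/2},\qquad b_0=2p^2\sigma^2,\qquad U=U_{b_0}.$$

The square of $U_b$ is one of the $t$-type priors in Example 3.1 of Kubokawa (2006). George (1986) and Bhagwat *et al.* (2026) add prior densities, whereas we add their square roots. For $c\ge0$ and a measure $\mu$ on $\mathbb R^p$, let

$$u_{c,\mu}(\theta)=c+\int U(\theta-a)\mu(\mathrm da).$$

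**Theorem 2.1** (i) *Let $c\ge0$, let $\nu$ be a measure on $\mathbb R^p\times[b_0,\infty)$, and let*

$$u(\theta)=c+\int U_b(\theta-a)\nu(\mathrm da,\mathrm db)$$

*be positive and finite at some point. Then $u^2(\theta)\mathrm d\theta$ belongs to $\mathcal M_\sigma$, and its marginal satisfies $m\asymp u^2$. In particular, this applies to $u=u_{c,\mu}$.*

(ii) *For every $\Pi\in\mathcal M_\sigma$ there are $c$ and $\mu$ such that $m\asymp u_{c,\mu}^2$, and such that $\Pi(Q)\asymp\int_Qu_{c,\mu}^2$ for all cubes with side at least $16\sqrt p\,\sigma$.*

**Proof.** (i) Take $\sigma=1$ and $\pi=u^2$. Each derivative of $U_b$ is bounded by a constant times $U_b$, uniformly in $b\ge b_0$. Hence $u$ is finite, positive and smooth, it may be differentiated under the integral sign, and the first and second derivatives of $\log\pi$ are $\lesssim1$. It follows that $m\asymp\pi$ and that (2.1) applies.

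We have $\nabla m/m=E[\nabla\log\pi\mid x]$ and $\Delta m/m=E[\Delta\pi/\pi\mid x]$. Since $2\Delta\pi/\pi=4\Delta u/u+\|\nabla\log\pi\|^2$,

$$2\frac{\Delta m}m-\|\nabla\log m\|^2=4E\Big[\frac{\Delta u}u\,\Big|\,x\Big]+\operatorname{tr}\operatorname{Cov}(\nabla\log\pi\mid x).\tag{2.3}$$

Fix $\theta$ and write $y=\theta-a$ and $s=(b+\|y\|^2)^{-1}$. Let $\langle\cdot\rangle$ denote integration with respect to $U_b(y)\nu(\mathrm da,\mathrm db)/u(\theta)$, which has total mass at most one. Differentiation gives

$$\frac{\Delta u}u=-qp\langle bs^2\rangle\le-2qp^3\langle s^2\rangle,\qquad\nabla^2\log u=-q\langle s\rangle I_p+M,$$

where $\nabla^2$ denotes the Hessian matrix and

$$M=qp\langle s^2yy^t\rangle-q^2\langle sy\rangle\langle sy\rangle^t .$$

The matrix $M$ is nonnegative definite by the Schwarz inequality. Since $s^2\|y\|^2\le\min\{s,1/(4b_0)\}$, we have $\operatorname{tr}M\le\min\{qp\langle s\rangle,1/8\}$. Consequently $\nabla^2\log\pi\le I_p/4$, and

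$$\operatorname{tr}(\nabla^2\log u)^2\le pq^2\langle s\rangle^2+(\operatorname{tr}M)^2\le q^2p(p+1)\langle s^2\rangle\le qp^3\langle s^2\rangle .$$

We use the inequality of Brascamp and Lieb (1976): under a density $e^{-V}$ with $\nabla^2V\ge\kappa I_p$, $\kappa>0$, one has $\operatorname{Var}(F)\le\kappa^{-1}E\|\nabla F\|^2$. The posterior satisfies this with $\kappa=3/4$. Applying the inequality to each coordinate of $\nabla\log\pi=2\nabla\log u$, we see that (2.3) is at most

$$(-8+16/3)\,qp^3E[\langle s^2\rangle\mid x]\le0 .$$

(ii) By the Riesz decomposition theorem (see Armitage and Gardiner (2001)), every nonnegative superharmonic function on $\mathbb R^p$ has the form

$$c+\int\|x-a\|^{-q}\mu(\mathrm da),\qquad c\ge0,\ \mu\ge0.\tag{2.4}$$

Apply this to $u_\Pi$. By Newton's formula, the mean of $u_\Pi$ over the sphere with center $x$ and radius $\sigma$ is

$$c+\int\max(\sigma,\|x-a\|)^{-q}\mu(\mathrm da)\asymp u_{c,\mu}(x).$$

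By the gradient bound in Lemma 2.2, this mean is also $\asymp u_\Pi(x)$. Lemmas 2.2 and 2.1(iii) now give the assertions. ■

It is essential in what follows that the width $\sqrt{b_0}$ is of order $\sigma$, whatever the number, positions and weights of the centers.

## 3 General characterization of the histograms

We now derive the main result. Fix a mesh $d\ge16\sqrt p\,\sigma$, and let $\Lambda=\Lambda(d/\sigma)\ge1$ and $T$ be given by (1.2) and (1.3).

**Theorem 3.1** *For every $p\ge3$ there is a constant $C$, depending only on $p$, such that the following hold for all $\sigma>0$ and $d\ge16\sqrt p\,\sigma$.*

(i) *If $\Pi\in\mathcal M_\sigma$, then there is a function $f:\mathbb Z^p\to(0,\infty)$ with $Tf\le f$ such that*

$$C^{-1}f(k)^2\le\Pi(Q_k)\le Cf(k)^2\quad\text{for all }k\in\mathbb Z^p.\tag{3.1}$$

(ii) *If $f:\mathbb Z^p\to(0,\infty)$ satisfies $Tf\le f$, then there is a prior $\Pi\in\mathcal M_\sigma$ with a smooth positive density for which (3.1) holds.*

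To prove the theorem, we describe the solutions of $Tf\le f$. Let $g(k)=\sum_{i\ge0}P^i(0,k)$ be the Green function of the simple random walk, and let $*$ denote convolution on $\mathbb Z^p$. Two standard facts are used (see Lawler and Limic (2010)): $g(k)\asymp(1+\|k\|)^{-q}$, and every nonnegative solution of $Pv=v$ is constant.

**Lemma 3.1** (i) *If $f$ is positive and finite and $Tf\le f$, then $f=v+\Lambda y$, where $v=c+g*y$ for a constant $c\ge0$ and a function $y\ge0$.*

(ii) *If $c\ge0$, $y\ge0$ and $v=c+g*y$ is finite, then every $f$ with $v\le f\le v+\Lambda y$ satisfies $Tf\le f$.*

**Proof.** Let $r=\Lambda/(1+\Lambda)$. For (i), put $v=Tf$, so that $v=(1-r)f+rPv$. Then $y=v-Pv=(f-v)/\Lambda$ is nonnegative, and $v=\sum_{i<n}P^iy+P^nv$. The sequence $P^nv$ decreases to a nonnegative function invariant under $P$, that is, to a constant.

For (ii), put $F=v+\Lambda y$. Since $v-Pv=y$, we have $v=(1-r)F+rPv$. Iterating and dropping the nonnegative remainder gives $v\ge TF$. Hence $Tf\le TF\le v\le f$. ■

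**Proof of Theorem 3.1.** By a change of scale, take $d=1$. Then $\Lambda=\Lambda(1/\sigma)$ and $b_0\le p/128$. The integral of $U^2$ over a ball of radius $R$ about the origin is a constant times $\int_0^Rr^{p-1}(b_0+r^2)^{2-p}\mathrm dr$. For fixed $R$, this is of order $1$ for $p=3$, $\log(1/\sigma)$ for $p=4$, and $\sigma^{4-p}$ for $p\ge5$. Therefore

$$\|U\|_{L^2([-1/2,1/2]^p)}\asymp\|U\|_{L^2([-2,2]^p)}\asymp\Lambda(1/\sigma).\tag{3.2}$$

Also, for $\theta\in Q_k$ and $a\in Q_j$,

$$U(\theta-a)\gtrsim g(k-j),\qquad\text{and}\qquad U(\theta-a)\lesssim g(k-j)\ \text{ if }\|\theta-a\|_\infty\ge1/2.\tag{3.3}$$

(i) Let $w(k)=\Pi(Q_k)$ and take $u=u_{c,\mu}$ from Theorem 2.1(ii), so that $\sqrt{w(k)}\asymp\|u\|_{L^2(Q_k)}$. Let $Q_k^*$ be the union of the $3^p$ cells $Q_j$ with $\|j-k\|_\infty\le1$. Put $y(k)=\mu(Q_k^*)$ and $v=c+g*y$. A bounded shift changes $g$ by a bounded factor, so that

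$$v(k)\asymp c+\sum_jg(k-j)\mu(Q_j).$$

By (3.3), $u\gtrsim v(k)$ on $Q_k$. In particular, the positive function $v$ is finite.

For an upper bound, split $\mu$ into its parts outside and inside $Q_k^*$. The first part and the constant $c$ contribute $\lesssim v(k)$ to $u$ on $Q_k$, by (3.3). The contribution of the second has $L^2(Q_k)$ norm $\lesssim\Lambda y(k)$, by Minkowski's inequality and (3.2). Thus, for some $C_1\ge1$ depending only on $p$,

$$v/C_1\le\sqrt w\le C_1(v+\Lambda y).$$

Let $f=\max(v,\sqrt w/C_1)$. Then $v\le f\le v+\Lambda y$, and Lemma 3.1(ii) gives $Tf\le f$. Moreover $\sqrt w/C_1\le f\le C_1\sqrt w$, which is (3.1).

(ii) Write $f=v+\Lambda y$ as in Lemma 3.1(i), and let

$$u(\theta)=c+\sum_jy(j)U(\theta-j).$$

By (3.3), $u(\theta)\asymp v(k)+y(k)U(\theta-k)$ for $\theta\in Q_k$. Hence $u$ is positive and finite, and $u^2\mathrm d\theta\in\mathcal M_\sigma$ by Theorem 2.1(i). From (3.2), $\|u\|_{L^2(Q_k)}\asymp v(k)+\Lambda y(k)=f(k)$. The proof is complete. ■

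Theorem 3.1 tells how far a given set of prior judgments must be altered in order to attain minimaxity. Suppose that masses $w(k)>0$ have been specified for $k$ in a nonempty set $S\subset\mathbb Z^p$, finite or not, and put $w=0$ off $S$. The least distortion of the prior odds is

$$K(w)=\inf_{\Pi\in\mathcal M_\sigma}\ \sup_{j,k\in S}\frac{\Pi(Q_j)/\Pi(Q_k)}{w(j)/w(k)} .$$

Let $V$ be the increasing limit of the sequence $V_0=\sqrt w$, $V_{i+1}=\max(\sqrt w,TV_i)$. It is the value function for optimally stopping the walk $T$ with reward $\sqrt w$.

**Corollary 3.1** *For $d\ge16\sqrt p\,\sigma$,*

$$K(w)\asymp\sup_{k\in S}V(k)^2/w(k),$$

*where the two sides may be infinite together.*

**Proof.** By induction and monotone convergence, $V$ is the least function with $V\ge\sqrt w$ and $TV\le V$. Let $A$ be the right side. If $\Pi\in\mathcal M_\sigma$ has finite distortion $K'$, normalize it so that $w(k)\le\Pi(Q_k)\le K'w(k)$ on $S$. With $f$ as in (3.1), we get $V\le\sqrt Cf$, and so $A\le C^2K'$.

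Conversely, suppose $A<\infty$. All entries of $T$ are positive, so $TV\le V$ shows that $V$ is finite and positive everywhere. Theorem 3.1(ii) with $f=V$ gives a minimax prior with distortion at most $C^2A$. ■

**Corollary 3.2** *For $d\ge16\sqrt p\,\sigma$ and $j\ne k$,*

$$\sup_{\Pi\in\mathcal M_\sigma}\frac{\Pi(Q_j)}{\Pi(Q_k)}\asymp\Lambda(d/\sigma)^2\,\|j-k\|^{2(p-2)}.$$

**Proof.** Let $f=v+\Lambda y$ be as in Lemma 3.1(i). Clearly $v(k)\ge g(k-j)y(j)$. The simple random walk from $k$ hits $j$ with probability $g(k-j)/g(0)$, so $Pv\le v$ implies $v(k)\ge v(j)g(k-j)/g(0)$. Thus

$$f(j)/f(k)\le\{g(0)+\Lambda\}/g(k-j),$$

with equality when $c=0$ and $y$ is the indicator of $j$. The result follows from Theorem 3.1. ■

For two adjacent unit cubes and $\sigma^2=1/n$, the largest prior odds compatible with minimaxity are therefore bounded for $p=3$, of order $\log n$ for $p=4$, and of order $n^{(p-4)/2}$ for $p\ge5$.

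**Remark 3.1** A histogram can tell whether *some* minimax prior fits it, but not whether a given prior is minimax. Lebesgue measure is minimax, and counting measure on $d\mathbb Z^p$ has the same histogram up to a constant. If the latter were minimax, integrating (2.2) over a period would give $J\equiv0$. Its marginal would then be constant, which is false.

## 4 Priors with sphericity and inverse Laplace transforms

With sphericity, the characterization takes an elementary form. In this section we take $\sigma=1$ and write a spherical density as $h(\lambda)$ for $\lambda=\|\theta\|^2$. Two positive functions are called *comparable* if their ratio is bounded away from zero and infinity.

**Theorem 4.1** *Let $h:[0,\infty)\to(0,\infty)$ be measurable. There is a prior in $\mathcal M_1$ whose marginal is comparable to $h(\|x\|^2)$ if and only if, for some $A<\infty$,*

$$\frac1A\Big(\frac{1+\lambda}{1+\lambda'}\Big)^{p-2}\le\frac{h(\lambda')}{h(\lambda)}\le A\qquad\text{for all }0\le\lambda\le\lambda'.\tag{4.1}$$

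*In that case the prior can be taken to be $h^*(\|\theta\|^2)\mathrm d\theta$, where $h^*$ is comparable to $h$ and*

$$h^*(\lambda)=\int_{[0,\infty)}e^{-\lambda t}H(\mathrm dt)$$

*for a nonnegative measure $H$. If $h(\|x\|^2)$ is itself the marginal of a minimax prior, then one can take $A\lesssim1$ and $h^*\asymp h$.*

**Proof.** Suppose that such a prior $\Pi$ exists. Let $\bar u(r)$ be the mean of $u_\Pi$ over the sphere $\|x\|=r$. By Lemma 2.2, $\bar u(r)^2$ is comparable to $h(r^2)$, and $\bar u(r)\asymp\bar u(1)$ for $r\le1$. From (2.4),

$$\bar u(r)=c+\int\max(r,\|a\|)^{-q}\mu(\mathrm da).$$

Thus $\bar u(r)$ is nonincreasing and $r^q\bar u(r)$ is nondecreasing, which gives (4.1).

For the converse, we use the classical passage from quasi-concave to concave functions (see Bergh and Löfström (1976)). Put $t=(b_0+\lambda)^{-q/2}\in(0,t_0]$, where $t_0=b_0^{-q/2}$, and let $F(t)=\sqrt{h(\lambda)}$. Condition (4.1) gives $F(t)\lesssim\sqrt A\max(1,t/s)F(s)$ for all $s,t\in(0,t_0]$. Hence

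$$F^*(t)=\inf_{0<s\le t_0}(1+t/s)F(s)$$

satisfies $F/\sqrt A\lesssim F^*\le2F$. It is concave and nondecreasing, so that

$$F^*(t)=c+\int_{(0,t_0]}\min(t,s)\,\nu(\mathrm ds),$$

where $c=F^*(0+)$ and $\nu([s,t_0])$ is the left derivative of $F^*$ at $s$. For $b(s)=s^{-2/q}\ge b_0$, we have $\min(t,s)\asymp(b(s)+\lambda)^{-q/2}$. Therefore

$$h^*(\lambda)=\Big\{c+\int(b(s)+\lambda)^{-q/2}\nu(\mathrm ds)\Big\}^2$$

is comparable to $h$. By Theorem 2.1(i), the prior $h^*(\|\theta\|^2)\mathrm d\theta$ is minimax and has marginal $\asymp h^*(\|x\|^2)$. The function $h^*$ is the square of a completely monotone function, so it is completely monotone, and Bernstein's theorem supplies $H$. The last assertion follows by keeping track of the constants. ■

If $\log h(\|\theta\|^2)$ is uniformly continuous in $\theta$, then the density $h(\|\theta\|^2)$ is comparable to its own marginal. For such a density, (4.1) is necessary and sufficient for it to become minimax after multiplication by a function bounded away from zero and infinity.

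Theorem 4.1 also clarifies two points in Kubokawa (2006). At the level of marginals and up to a constant factor, nothing is lost by his assumption that $h$ is nonincreasing, and nothing is gained by inverse Laplace transforms of varying sign. The following example shows that the bounded factor cannot be omitted.

**Example 4.1 (The arctan prior in dimension three)** Let $h(\lambda)=\alpha^{-1}\tan^{-1}(\alpha/\lambda)$ for $\alpha>0$. Kubokawa (2006, Example 5.1) proved minimaxity for $p\ge4$ and left $p=3$ open. For $p=3$, condition (4.1) holds, but the prior is not minimax for any $\alpha$.

To see this, note that $h(\lambda)=\lambda^{-1}+O(\lambda^{-3})$, and that this expansion may be differentiated termwise. Split the prior into a part with compact support and a smooth part. The first contributes exponentially small terms to $m$ and its derivatives. Apply Taylor's formula to the second part and its derivatives. Since $\Delta\|x\|^{-2}=2\|x\|^{-4}$ in $\mathbb R^3$, we get, for $W=\|x\|^2\to\infty$,

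$$m=W^{-1}+W^{-2}+O(W^{-3}),$$

together with the twice differentiated expansion. The estimator is $(1-\psi(W)/W)x$ with $\psi=-2W(\mathrm d/\mathrm dW)\log m$. Hence $\psi=2+2/W+O(W^{-2})$ and $\psi'=-2/W^2+O(W^{-3})$. The integrand of (2.1) is continuous in $x$ and equals

$$\frac{\psi^2-2\psi}W-4\psi'=\frac{12}{W^2}+O(W^{-3}).$$

Thus $R(\theta,\widehat\theta^\Pi)-3\sim12\|\theta\|^{-4}>0$ as $\|\theta\|\to\infty$. The same computation applies to $h(\lambda)=1/\lambda$. ■

## 5 Approximation by minimax priors

In this section, we let $\sigma\to0$ and ask which priors can be approached by exactly minimax ones. For $p\ge4$, the constant in Theorem 3.1 disappears when only finitely many masses are specified.

**Theorem 5.1** *Let $p\ge4$. Let $B_1,\dots,B_r$ be disjoint Borel sets with nonempty interiors, assumed bounded if $p=4$, and let $w_1,\dots,w_r>0$. For every sufficiently small $\sigma$, there is $\Pi\in\mathcal M_\sigma$ with $\Pi(B_i)=w_i$ for all $i$. For $p\ge5$ it is a finite measure. For $p=3$ the assertion is false, even for two adjacent cubes.*

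**Proof.** Choose an interior point $a_i$ of $B_i$, and let

$$e_i=U(\cdot-a_i)/\|U(\cdot-a_i)\|_{L^2(B_i)}.$$

The denominator is finite, and it tends to infinity as $\sigma\to0$ because $2q\ge p$. For $j\ne i$, the set $B_i$ misses a ball about $a_j$, so $\|U(\cdot-a_j)\|_{L^2(B_i)}$ remains bounded. Hence $\|e_j\|_{L^2(B_i)}\to0$.

On the box $\prod_i[0,\sqrt{w_i}]$, define $F_i(t)=\|\sum_jt_je_j\|_{L^2(B_i)}$. For small $\sigma$ we have $0\le F_i(t)-t_i\le\sqrt{w_i}$ throughout the box. The continuous map with coordinates $\sqrt{w_i}-\{F_i(t)-t_i\}$ then sends the box into itself, and has a fixed point $t$ by Brouwer's theorem. At this point $F_i(t)=\sqrt{w_i}$.

The density $(\sum_jt_je_j)^2$ has the required masses, is minimax by Theorem 2.1(i), and is integrable for $p\ge5$. The statement for $p=3$ follows from Corollary 3.2. ■

Recall that $\Pi_n\to G$ *vaguely* if the integrals of all continuous functions with compact support converge. For a measure $G$, consider the following condition.

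**(S)** $G(\mathrm d\theta)=u^2(\theta)\mathrm d\theta$ for a positive superharmonic function $u$ on $\mathbb R^p$.

Here $u$ need not be smooth and may take the value $+\infty$.

**Theorem 5.2** *Let $\sigma_n\to0$, and let $G$ be a nonzero locally finite Borel measure on $\mathbb R^p$.*

(i) *For $p\ge4$, there are always $\Pi_n\in\mathcal M_{\sigma_n}$ converging vaguely to $G$.*

(ii) *For $p=3$, such a sequence exists if and only if $G$ satisfies* (S).

(iii) *For $p\ge3$ and $G$ absolutely continuous, there are $\Pi_n\in\mathcal M_{\sigma_n}$ converging to $G$ in total variation on every bounded set if and only if $G$ satisfies* (S).

**Proof.** For (i), divide $[-j,j)^p$ into half-open cubes of side $2^{-j}$. Assign to them positive masses which differ from their $G$-masses by at most $1/j$ in total. By Theorem 5.1, these masses are attained in $\mathcal M_{\sigma_n}$ for all large $n$. Letting $j$ tend to infinity sufficiently slowly with $n$ proves (i).

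Suppose next that (S) holds, and represent $u$ by (2.4). As $\sigma\downarrow0$, the function $u_{c,\mu}$ increases to $u$. The priors $u_{c,\mu}^2\mathrm d\theta$ are minimax by Theorem 2.1(i), and converge to $G$ in total variation on bounded sets. This proves sufficiency in (ii) and (iii).

For necessity, let $\Pi_n\in\mathcal M_{\sigma_n}$ converge vaguely to $G$. Let $m_n$ be the marginals and $u_n=u_{\Pi_n}$. The masses $\Pi_n(Q)$ are bounded for each cube $Q$, so Lemmas 2.1(iii) and 2.2 show that $u_n$ is bounded in $L^2_{\rm loc}$.

We use the following compactness theorem (Hörmander (1994, Theorems 3.2.12 and 3.2.13)). A sequence of nonnegative superharmonic functions which is bounded in $L^1_{\rm loc}$ has a subsequence converging to a superharmonic function $u$ in $L^r_{\rm loc}$ for every $1\le r<p/(p-2)$.

Pass to such a subsequence. By Lemma 2.2, $m_n/u_n^2$ is uniformly bounded and tends to one locally in measure. Hence $m_n\to u^2$ locally in measure. For $p=3$ the exponent $r=2$ is allowed, and then $m_n\to u^2$ in $L^1_{\rm loc}$.

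It remains to compare $m_n$ with $G$. Let $\kappa_n$ be the restriction of $\phi_{\sigma_n}$ to the unit ball, and let $\tilde m_n(x)=\int\kappa_n(x-\theta)\Pi_n(\mathrm d\theta)$. Lemma 2.1(ii) shows that $\tilde m_n/m_n\to1$ uniformly. The kernels $\kappa_n$ form an approximate identity with a fixed compact support. Therefore $\tilde m_n\mathrm dx\to G$ vaguely, which for $p=3$ gives $G=u^2\mathrm dx$.

Under the convergence in (iii), $\tilde m_n$ tends in $L^1_{\rm loc}$ to the density of $G$, so that this density equals $u^2$ almost everywhere for any $p$. In both cases $u\not\equiv0$, and $u$ is positive by the minimum principle. ■

**Corollary 5.1** *If an absolutely continuous prior is minimax for infinitely many sample sizes, then it satisfies* (S). *For $p=3$ this holds without assuming absolute continuity.*

The converse is false. For $p=3$, the prior $\|\theta\|^{-2}\mathrm d\theta$ satisfies (S), but by Example 4.1 and a change of scale it is minimax for no $\sigma$.

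We next determine the rate in Theorem 5.2(i). Let $\sigma^2=1/n$, $D=[-1/2,1/2]^p$ and $\Omega=[-2,2]^p$. Since improper priors must be allowed, we use the local distance

$$\rho(G,\Pi)=\sup_\zeta\Big|\int\zeta\,\mathrm dG-\int\zeta\,\mathrm d\Pi\Big|,$$

where $\zeta$ ranges over the 1-Lipschitz functions vanishing outside $\Omega$. Put $\Lambda_n=\Lambda(\sqrt n)$ and

$$\varepsilon_n=\Lambda_n^{-2/(p+1)}\asymp\begin{cases}1,&p=3,\\ (\log n)^{-1/5},&p=4,\\ n^{-(p-4)/(2p+2)},&p\ge5.\end{cases}$$

**Theorem 5.3** *Let $G$ be a probability measure on $D$, and let $\sigma^2=1/n$.*

(i) *For $p\ge4$ and $n\ge n_0(p)$, there is $\Pi\in\mathcal M_\sigma$ with $\rho(G,\Pi)\lesssim\varepsilon_n$. For $p\ge5$, $\Pi$ can be taken to be a probability measure, and the same bound then holds over all 1-Lipschitz $\zeta$ on $\mathbb R^p$ with $|\zeta|\le2$.*

(ii) *For $p\ge3$, if $G$ has a nonzero absolutely continuous part, then there is $c_G>0$ such that $\inf_{\Pi\in\mathcal M_\sigma}\rho(G,\Pi)\ge c_G\,\varepsilon_n$ for all large $n$.*

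**Proof.** (i) Use the grid with mesh $d=\varepsilon_n$. For large $n$ we have $16\sqrt p\,\sigma\le d\le1$. Let $S$ index the cells which meet $D$, and put $w(k)=G(Q_k)$ and $L=\|U\|_{L^2(Q_0)}$. Rescaling (3.2) gives

$$L^2\asymp d^{4-p}\Lambda(d/\sigma)^2\asymp\Lambda_n^2=d^{-p-1}.$$

Define

$$u(\theta)=L^{-1}\sum_{j\in S}\sqrt{w(j)}\,U(\theta-dj).$$

The prior $\Pi=u^2\mathrm d\theta$ is minimax by Theorem 2.1(i). Write $u=u_0+u_1$, where $u_0(\theta)=L^{-1}\sqrt{w(k)}\,U(\theta-dk)$ on $Q_k$. The probability density $u_0^2$ has exactly the same histogram as $G$. Its integral against any 1-Lipschitz function therefore differs from that of $G$ by at most $\sqrt p\,d$.

To bound $u^2-u_0^2=2u_0u_1+u_1^2$, let $K_j(\theta)=(d+\|\theta-dj\|)^{-q}$. Then

$$0\le u_1\lesssim L^{-1}\sum_{j\in S}\sqrt{w(j)}\,K_j,\qquad\sum_{j\in S}K_j(\theta)\lesssim d^{-p}\int_\Omega\|\theta-a\|^{-q}\mathrm da\lesssim d^{-p}(1+\|\theta\|)^{-q}.$$

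Let the following integrals be over $\Omega$ for $p=4$ and over $\mathbb R^p$ for $p\ge5$. The Schwarz inequality gives

$$\int u_1^2\lesssim L^{-2}d^{-p}\sum_{j\in S}w(j)\int(1+\|\theta\|)^{-q}K_j(\theta)\mathrm d\theta\lesssim L^{-2}d^{-p}.$$

We also have $K_j\asymp K_j(dk)$ on $Q_k$, and $\int_{Q_0}U\lesssim1$. Using the symmetry $K_j(dk)=K_k(dj)$, we get

$$\int u_0u_1\lesssim L^{-2}\sum_{j,k\in S}\sqrt{w(j)w(k)}\,K_j(dk)\le L^{-2}\sum_{k\in S}w(k)\sum_{j\in S}K_j(dk)\lesssim L^{-2}d^{-p}.$$

Thus $\int(u^2-u_0^2)\lesssim d$. The test functions satisfy $|\zeta|\le2$, so the bound follows. For $p\ge5$, the total mass of $\Pi$ is $1+O(d)$, and normalization adds an error of the same order.

(ii) Choose a function $0\le\pi_0\le1$ on $D$ with $G\ge\pi_0\mathrm d\theta$ and $\gamma=\int\pi_0>0$. Let $0<c_0\le\gamma/16$ and $\varepsilon=c_0\varepsilon_n$. Suppose that $\rho(G,\Pi)\le\varepsilon$ for some $\Pi\in\mathcal M_\sigma$.

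Use the grid with mesh $d=8\varepsilon/\gamma$. For large $n$ we have $16\sqrt p\,\sigma\le d\le1/2$. Let $S$ now index the cells which meet $[-1,1]^p$, so that $|S|\le(3/d)^p$, and let $w(k)=\Pi(Q_k)$. We shall bound $\sum_{k\in S}\sqrt{w(k)}$ from both sides.

We first use the closeness to $G$. Call a cell with $k\in S$ *heavy* if $w(k)\ge(\gamma/4)(d/3)^p$, and let $N_h$ be the number of heavy cells. The other cells of $S$ have total mass at most $\gamma/4$. Let $E$ be the union of the heavy cells and the complement of $[-1,1]^p$, and take $\zeta=\min\{d,\operatorname{dist}(\cdot,E)\}$. Then $\int\zeta\,\mathrm d\Pi\le d\gamma/4$. On $D$, we have $\zeta=d$ outside a set of volume at most $N_h(3d)^p$. Hence

$$d\gamma/8=\varepsilon\ge d\{\gamma-N_h(3d)^p\}-d\gamma/4 .$$

It follows that $N_h(3d)^p\ge\gamma/2$, and

$$\sum_{k\in S}\sqrt{w(k)}\gtrsim\gamma^{3/2}d^{-p/2}.\tag{5.1}$$

We next use the minimaxity. Take $u=u_{c,\mu}$ from Theorem 2.1(ii), and put

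$$M_0=c+\int(1+\|a\|)^{-q}\mu(\mathrm da).$$

Then $u\gtrsim M_0$ on $\Omega$, $\int_\Omega u\lesssim M_0$, and $\mu(\Omega)\lesssim M_0$. For the cube $Q=[1,3/2]^p$, the function $\max\{0,1/2-\operatorname{dist}(\cdot,Q)\}$ vanishes on $D$ and outside $\Omega$. Using it as a test function gives $\Pi(Q)\le2\varepsilon$. Therefore

$$M_0^2\lesssim\int_Qu^2\lesssim\varepsilon.\tag{5.2}$$

Now split $\mu$ at $Q_k^*$, as in the proof of Theorem 3.1. The contribution to $u$ of $c$ and of the outer part varies by a bounded factor on $Q_k$. The inner part is bounded by Minkowski's inequality and (3.2). This gives

$$\sqrt{w(k)}\asymp\|u\|_{L^2(Q_k)}\lesssim d^{-p/2}\int_{Q_k}u+\Lambda_n\,\mu(Q_k^*).$$

The sets $Q_k^*$, $k\in S$, lie in $\Omega$ and cover each point at most $3^p$ times. Summing over $k$,

$$\sum_{k\in S}\sqrt{w(k)}\lesssim M_0\,(d^{-p/2}+\Lambda_n).\tag{5.3}$$

Combining (5.1), (5.2) and (5.3) with $\varepsilon_n\le1$ and $\varepsilon_n^{(p+1)/2}\Lambda_n=1$, we obtain

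$$\gamma^{3/2}\lesssim\sqrt\varepsilon\,(1+d^{p/2}\Lambda_n)\le c_0^{1/2}+(8/\gamma)^{p/2}c_0^{(p+1)/2}.$$

This is impossible when $c_0$ is sufficiently small in terms of $\gamma$ and $p$, and the theorem is proved. ■

The proof explains the rate. To imitate a density with accuracy $d$, a minimax prior uses about $d^{-p}$ peaks. Minimaxity forces each peak to have a Newtonian tail, and these tails add up before they are squared. Together they misplace a mass of order $d^{-p}\Lambda_n^{-2}$, which balances $d$ at $d=\varepsilon_n$.

## 6 Admissibility of the minimax Bayes estimators

We finally characterize the admissible estimators among those obtained above. Take $\sigma=1$. We use the following result, which combines Theorems 4.3.1 and 5.1.1 of Brown (1971). A recent account is given by Roshka (2026).

**Theorem 6.1 (Brown (1971))** *Assume that $\nabla\log m$ is bounded. Then $\widehat\theta^\Pi$ is admissible if and only if*

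$$\inf_\varphi\int\|\nabla\varphi\|^2m\,\mathrm dx=0,\tag{6.1}$$

*where $\varphi$ ranges over the Lipschitz functions with compact support such that $\varphi\ge1$ on the unit ball. For a spherical marginal $m(x)=m_0(\|x\|)$, condition (6.1) is equivalent to $\int_1^\infty\{r^{p-1}m_0(r)\}^{-1}\mathrm dr=\infty$.*

By Lemma 2.1(i), the boundedness assumption holds for every minimax prior. A discretization of the kind used by Kanai (1986) then expresses (6.1) through the histogram.

**Theorem 6.2** *Let $\Pi\in\mathcal M_1$, $d\ge16\sqrt p$ and $w(k)=\Pi(Q_k)$. Then $\widehat\theta^\Pi$ is admissible if and only if*

$$\inf_z\sum_{\|j-k\|=1}\{w(j)+w(k)\}\{z(j)-z(k)\}^2=0,\tag{6.2}$$

*where $z$ ranges over the finitely supported functions on $\mathbb Z^p$ with $z(0)=1$. If the marginal is comparable to $h(\|x\|^2)$ as in Theorem 4.1, this is equivalent to $\int_1^\infty\{\lambda^{p/2}h(\lambda)\}^{-1}\mathrm d\lambda=\infty$.*

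**Proof.** In this proof, constants may also depend on $d$. By Lemma 2.1(i) and (iii), $m$ is comparable to $w(k)$ on $Q_k^*$, uniformly in $k$.

Assume (6.1). By truncation we may take $\varphi=1$ on the unit ball, which lies in $Q_0$. Let $z(k)$ be the mean of $\varphi$ over $Q_k$. The Poincaré inequality on the union of two adjacent cells bounds the sum in (6.2) by a constant times the integral in (6.1). The same inequality on $Q_0$ shows that $z(0)\to1$ as the integral tends to zero. Dividing by $z(0)$ gives (6.2).

Conversely, assume (6.2), and let $\varphi$ be the piecewise multilinear function with $\varphi(dk)=2z(k)$. The integral in (6.1) is at most a constant times the sum in (6.2). As this sum tends to zero, $z(k)\to1$ for each $k$, so that eventually $\varphi\ge1$ on the unit ball. This gives (6.1).

For the last assertion, note that (6.1) is unchanged when $m$ is replaced by a comparable function. Apply Theorem 6.1 to the spherical prior $h^*$ of Theorem 4.1. ■

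**Corollary 6.1** *The priors constructed in Theorems 5.1, 5.2(i) and 5.3(i) give estimators which are admissible as well as minimax.*

**Proof.** Each density is the square of a finite sum of positive multiples of translates of $U$. By Theorem 2.1(i), $m(x)=O(\|x\|^{-2(p-2)})$. After rescaling to $\sigma=1$, take $\varphi(x)=\min\{1,\max(0,2-\|x\|/R)\}$. The integral in (6.1) is $O(R^{2-p})$, which tends to zero as $R\to\infty$. ■
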